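# A SHORT PROOF OF SEQUENTIAL BAYESIAN LEARNING WITH RANDOM DECISION MAKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents choose in turn between two equally likely hypotheses. Each sees all earlier decisions and a private signal in independent Gaussian noise, with a mean that depends on the hypothesis. It then draws its decision from its posterior. A theorem of Wang and Djurić states that the expected social belief tends to the truth. We prove it by applying the Cauchy–Schwarz inequality twice to bound the mean square error of that belief. The proof needs no likelihood calculations, no continuity or compactness argument, and no martingale convergence theorem. It also gives an $O(n^{-1/2})$ bound on the error probability of the $n$th agent, and it extends to conditionally i.i.d. signals with any two distinct distributions.

**Index Terms**— social learning, posterior sampling, mean square error, orthogonality principle

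## 1. INTRODUCTION

A basic question in social learning is whether a sequence of public decisions eventually reveals the state of nature. When Bayesian agents choose the more probable hypothesis, they may herd on the wrong one [1, 2]. Conditions that exclude this outcome have been obtained by martingale convergence [3] and by showing that agents improve on their predecessors [4].

Wang and Djurić [5] considered agents who instead sample their decisions from their posteriors, and they continued the study of random decisions in [6]. Theorem 1 of [5] says that, for Gaussian signals, the expected social belief in the true hypothesis tends to one. The argument there shows that this expectation increases and is at most one. This gives a limit, but a further argument is needed to show that the limit is one.

Our contribution is a complete proof built on two short inequalities. The first says that if the social belief is inaccurate, the next signal moves the private belief away from it. The second says that if the private belief moves, the sampled decision moves the social belief too. The total mean square movement of the social belief is finite, so its error must vanish.

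The general strategy has precedents. Telescoping the squared increments of a posterior is a standard device, used for example by Aaronson [7]. Russo and Van Roy [8] combine posterior sampling, the Cauchy–Schwarz inequality and a finite information budget to analyze bandit problems. Zhao [9, App. D.4] uses the mean square error of the social belief in a model with garbled decisions. What we add is the pair of inequalities (8) and (9), which make it unnecessary to analyze the likelihoods of the decisions.

Section 2 recalls the model, and Section 3 sets out the two rules used in the proof. Section 4 proves the theorem and draws consequences. Section 5 compares the proof with other arguments, and Section 6 concludes.

## 2. PROBLEM STATEMENT

Let $x\in\{0,1\}$ be the index of the true hypothesis $\mathcal H_x$, with both values equally likely. Agent $A_n$, $n\ge1$, observes the earlier decisions $\alpha_{1:n-1}$ and the signal

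$$
y_n=\theta x+w_n, \tag{1}
$$

where $\theta>0$, and the $w_n\sim\mathcal N(0,\sigma_w^2)$ are independent of each other and of $x$. The social belief and the private belief are, respectively,

$$
\pi_n=p(\mathcal H_1\mid\alpha_{1:n}),\qquad q_n=p(\mathcal H_1\mid\alpha_{1:n-1},y_n), \tag{2}
$$

with $\pi_0=1/2$. Equations (6) and (2) of [5] are Bayes' rule for computing these two posteriors. We will need only their definitions.

The agent decides $\alpha_n=1$ with probability $q_n$, and $\alpha_n=0$ otherwise. Formally, $\alpha_n=\mathbf 1\{u_n\le q_n\}$, where the $u_n$ are uniform on $[0,1]$ and independent of each other, of $x$ and of the noise.

We write $\mathbb E_k$ for expectation given $\mathcal H_k$. The problem is to show that $\mathbb E_k\pi_n\to k$ for $k=0,1$.

## 3. THE PROPOSED METHOD

We view the beliefs as estimates of $x$. Let $\mathbb E=(\mathbb E_0+\mathbb E_1)/2$ be the unconditional expectation, and let $\|z\|=(\mathbb Ez^2)^{1/2}$. We use two substitution rules, both instances of the law of iterated expectations.

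**Rule 1 (orthogonality).** If $\hat x=p(\mathcal H_1\mid D)=\mathbb E[x\mid D]$ is the posterior given data $D$, and $z$ is a square-integrable function of $D$, then

$$
\mathbb E[xz]=\mathbb E[\hat xz]. \tag{3}
$$

**Rule 2 (sampling).** If $z$ is a bounded function of $(x,\alpha_{1:n-1},y_n)$, then

$$
\mathbb E[\alpha_nz]=\mathbb E[q_nz], \tag{4}
$$

because $u_n$ is independent of these variables.

## 4. ANALYSIS

We begin by expressing the expected social belief through the mean square error $e_n=\|x-\pi_n\|^2$. By Rule 1, $x-\pi_n$ is orthogonal to $\pi_n$ and to $1$, so

$$
e_n=\mathbb E[(x-\pi_n)x]=\mathbb E[(x-\pi_n)(x-1)]. \tag{5}
$$

Conditioning on $x$ in these two expressions gives

$$
2e_n=1-\mathbb E_1\pi_n=\mathbb E_0\pi_n. \tag{6}
$$

Since $x-\pi_n$ is also orthogonal to $\pi_n-\pi_{n-1}$, we have

$$
\|\pi_n-\pi_{n-1}\|^2=e_{n-1}-e_n. \tag{7}
$$

**Theorem 1** ([5, Theorem 1]). *In the model of Section 2,*

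$$
\lim_{n\to\infty}\mathbb E_1\pi_n=1\qquad\text{and}\qquad\lim_{n\to\infty}\mathbb E_0\pi_n=0.
$$

*Proof:* Write $\pi=\pi_{n-1}$ and $s=\|y_n\|=(\theta^2/2+\sigma_w^2)^{1/2}$. The noise $w_n$ has mean zero and is independent of $x-\pi$. Hence (5), Rule 1 for $q_n$, and the Cauchy–Schwarz inequality give, in turn,

$$
\theta e_{n-1}=\mathbb E[(x-\pi)y_n]=\mathbb E[(q_n-\pi)y_n]\le s\,\|q_n-\pi\|. \tag{8}
$$

Next,

$$
\begin{aligned}
\|q_n-\pi\|^2&=\mathbb E[(x-\pi)(q_n-\pi)]&&\text{(Rule 1 for }q_n\text{)}\\
&=\mathbb E[(x-\pi)(\alpha_n-\pi)]&&\text{(Rule 2)}\\
&=\mathbb E[(\pi_n-\pi)(\alpha_n-\pi)]&&\text{(Rule 1 for }\pi_n\text{)}\\
&\le\|\pi_n-\pi\|\,\|\alpha_n-\pi\|&&\text{(Cauchy–Schwarz).}
\end{aligned}\tag{9}
$$

As $|\alpha_n-\pi|\le1$, relations (7)–(9) yield

$$
(\theta/s)^4\,e_{n-1}^4\le e_{n-1}-e_n. \tag{10}
$$

Summed over $n$, the right side is at most $e_0$. Therefore $e_n\to0$, and (6) gives both limits. $\square$

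The same inequalities give a rate of convergence, which also applies to the decisions.

**Corollary 1.** *In the model of Section 2, let $c=(\theta/s)^4$. For $k\in\{0,1\}$ and $n\ge0$,*

$$
p(\alpha_{n+1}\ne k\mid\mathcal H_k)\le\mathbb E_k|\pi_n-k|\le(4+cn/2)^{-1/2}. \tag{11}
$$

*In particular, under $\mathcal H_k$, both $\pi_n$ and $\alpha_n$ converge to $k$ in probability.*

*Proof:* By Rules 1 and 2, both $\alpha_n$ and $x$ are Bernoulli with parameter $\pi_{n-1}$ given $\alpha_{1:n-1}$. Thus $\|\alpha_n-\pi_{n-1}\|^2=e_{n-1}$. Using this in (9) improves (10) to

$$
e_n\le e_{n-1}(1-ce_{n-1}^2).
$$

If $e_n>0$, it follows that

$$
e_n^{-2}\ge e_{n-1}^{-2}(1-ce_{n-1}^2)^{-2}\ge e_{n-1}^{-2}+2c.
$$

Since $e_0=1/4$, we obtain $e_n\le(16+2cn)^{-1/2}$, which also holds if $e_n=0$. By (6), this is the second inequality of (11).

For the first inequality, note that the derivation of (6) applies equally to the posterior $q_{n+1}$. With Rule 2, it gives

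$$
p(\alpha_{n+1}\ne k\mid\mathcal H_k)=2\|x-q_{n+1}\|^2.
$$

This is at most $2e_n=\mathbb E_k|\pi_n-k|$, because $x-q_{n+1}$ is orthogonal to $q_{n+1}-\pi_n$. Convergence in probability follows from (11) and Markov's inequality. $\square$

The signal model (1) was used only in (8), so it can be relaxed.

**Corollary 2.** *In the model of Section 2, replace (1) by signals that are i.i.d. with law $P_k$ under $\mathcal H_k$, where $P_0\ne P_1$. Choose a measurable set $B$ with $\delta=P_1(B)-P_0(B)>0$. Then Theorem 1 holds, and Corollary 1 holds with $c=\delta^4$.*

*Proof:* The statistic $z_n=\mathbf 1\{y_n\in B\}-P_0(B)$ satisfies $|z_n|\le1$ and $\mathbb E[z_n\mid x,\alpha_{1:n-1}]=\delta x$. Hence (8) holds with $z_n,\delta,1$ in place of $y_n,\theta,s$. The other steps are unchanged. $\square$

## 5. COMPARISON WITH OTHER ARGUMENTS

The argument in [5] works with the likelihoods $l_n^{(k)}=p(\alpha_n=1\mid\alpha_{1:n-1},\mathcal H_k)$. It writes them as Gaussian integrals of a logistic function, factors a rational expression for the expected increment of the belief, and shows by induction that $0<\pi_n<1$. These steps show that each expected increment is positive, but they do not exclude a limit below one. Inequality (10) excludes it by bounding the increment from below in terms of the remaining error.

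The usual way to identify the limit is the martingale method of [3]. One shows that $\pi_n$ converges almost surely. One then checks that the two likelihoods are continuous functions of the current belief and differ at every point of $(0,1)$, which rules out interior limits. Finally, one rules out the wrong endpoint. The mean square argument in [9, App. D.4], which concerns a different model, also separates the likelihoods at every interior belief. It then uses compactness and a law of large numbers for martingale differences. The proof of Theorem 1 above needs none of these steps. We have seen only the abstract of [6], and so make no comparison with its proofs.

The proof also shows where random and deterministic decisions differ. The sampling policy enters the proof of Theorem 1 only in the second equality of (9). This equality is not available for agents who choose the more probable hypothesis, and such agents can fail to learn when the likelihood ratios of the signals are bounded [2, 3]. By Corollary 2, agents who sample do learn in that case, provided that $P_0\ne P_1$.

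## 6. CONCLUSION

We proved the convergence theorem of Wang and Djurić using iterated expectations, two applications of the Cauchy–Schwarz inequality and a telescoping sum. For two equally likely hypotheses and conditionally i.i.d. signals with distinct laws, the same argument bounds the expected errors of the social belief and of the sampled decisions by $O(n^{-1/2})$. We do not claim that this rate is optimal.
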